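# Non-negativity makes the one-dimensional phase retrieval problem NP-hard, even at constant accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Non-negativity is a standard a priori condition for the recovery of a signal from its Fourier intensity. In one dimension, it removes the ambiguities for some signals and fails to do so for others. In this paper, we ask whether the condition can be exploited efficiently, and we show that in general it cannot. There is an absolute constant $\varepsilon>0$ such that, given the exact Fourier intensity of a positive signal, it is NP-hard to find any non-negative signal of the same length that fits these data with relative $L^2$ error $\varepsilon$. The unconstrained problem, in contrast, is solvable in polynomial time. We also show that the accepted inputs of any Boolean circuit can be realized as the non-negative solutions of a phase retrieval problem of polynomial size. Hence it is coNP-hard to decide whether non-negativity determines a given signal uniquely.

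## 1 Introduction

Many detectors in imaging and optics record the modulus of a Fourier transform but not its phase. In one dimension, up to $2^{N-2}$ essentially different signals of length $N$ can produce the same measurement [BS79, BP15]. If the unknown signal is a density or a brightness, it is natural to look only for non-negative solutions, and iterative algorithms have done so since [Fie78].

Beinert [Bei17] studied what this constraint achieves. He translated it into inequalities for the zeros of a polynomial, used them to control the number of non-negative solutions in examples, and proved that uniqueness and ambiguity both occur on sets of infinite measure. This leaves two questions. Can one recognize which case holds for a given signal? And can one find a non-negative solution at all, at least approximately?

Without the constraint, a least-squares solution of the one-dimensional problem can be computed in polynomial time [HES16]. For integer signals one can use polynomial factorization, see [ELB18]. NP-hardness is known if the first sample of the signal is prescribed [SC91], for general frame measurements [FMNW14], and for phaseless polynomial interpolation [PS26]. Outside phase retrieval, the closest results are the NP-hardness of factoring a polynomial into non-negative factors [BC16] and of recognizing completely positive matrices [DG14]. These results concern exact solutions or an accuracy that grows with the instance. We are not aware of an earlier hardness result for Fourier intensities under non-negativity, even for exact solutions.

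In this paper, we answer both questions in the negative, unless P = NP. Our main result is that it is NP-hard to distinguish intensities $b$ that belong exactly to a positive signal of length $N$ from those for which every non-negative signal $y$ of this length satisfies
$$\big\|\,|\hat y|-b\,\big\|>\varepsilon\,\|b\|.$$
Here $\varepsilon$ is an absolute constant, and the data are integers of polynomial size. The difficulty is therefore caused neither by noise nor by numerical precision. Since the relative error $1/\sqrt2$ is easy to reach, the result is optimal up to the value of $\varepsilon$.

In Section 2, we fix the notation and recall the description of the ambiguities. Section 3 provides polynomials with a common intensity whose signs at prescribed frequencies can be switched independently. In Section 4, we use them to prescribe the set of non-negative solutions, which settles the first question. Sections 5 and 6 encode a Boolean formula in an intensity and decode an assignment from any approximate non-negative solution. The main theorem follows in Section 7.

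## 2 The phase retrieval problem

A *signal* is a real sequence $x=(x[k])_{k\in\mathbb Z}$ with finite support. Its Fourier transform is $\hat x(\omega)=\sum_k x[k]e^{-i\omega k}$, and $|\hat x|$ is its *Fourier intensity*. Knowing the intensity is equivalent to knowing the autocorrelation of $x$. We identify $x$ with $x(z)=\sum_k x[k]z^k$, so that convolution becomes multiplication. A signal is *positive* if its support is an interval on which all components are positive. The symbol $\|\cdot\|$ denotes the norm of $\ell^2$ or of $L^2([-\pi,\pi],d\omega/2\pi)$.

Shifts and the reflection $x[-\cdot]$ preserve both the intensity and non-negativity. They are the *trivial ambiguities*. The others are described by the following result, see [BS79] and [BP15, Theorem 2.4].

**Proposition 2.1.** *Let $x$ and $y$ be signals whose supports begin at $0$, and let $|\hat x|=|\hat y|$. Then the zeros of $y(z)$ arise from those of $x(z)$ by replacing some zeros $\beta$ by $1/\bar\beta$. The resulting zeros determine $y$ up to its sign.*

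The *relative error* of a signal $y$ with respect to the data $|\hat x|$ is $\||\hat y|-|\hat x|\|/\|x\|$.

**Remark 2.2.** Split any real solution $x$ into its positive and negative part. The part with the larger norm is a non-negative signal with relative error at most $1/\sqrt2$.

## 3 Algebraic polynomials with switchable signs

Let $M\ge2$ be even, let $\Lambda\ge16M^2$ be an integer, and put
$$P=2M,\qquad \omega_f=\frac{2\pi f}{P}\quad(f\in\mathbb Z_P),\qquad G(z)=(\Lambda+1)+(\Lambda-1)z^M.$$
Then $\hat G(\omega_f)$ equals $2\Lambda$ for even $f$ and $2$ for odd $f$. A *sign pattern* is a map $s\colon\mathbb Z_P\to\{\pm1\}$ with $s(-f)=s(f)$ for all $f$ and $s(f)=1$ for even $f$.

**Lemma 3.1.** *For every sign pattern $s$ there is a real polynomial $g_s$ of degree $M$ with $|\hat g_s|=|\hat G|$, where $g_s=G$ for $s\equiv1$, such that the following statements hold.*

(i) *The zero sets of the $g_s$ are distinct. They are exactly the conjugation-invariant sets obtained by reflecting zeros of $G$ at the unit circle. Reversing the coefficients of $g_s$ changes $s(f)$ to $-s(f)$ for all odd $f$.*

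(ii) *We have $|\hat g_s(\omega_f)/\hat G(\omega_f)-s(f)|\le4M/\Lambda$ for all $f$.*

(iii) *We have $g_s=\Lambda(1+z^M)+w_s$ with $\sum_k|w_s[k]|\le8M^2$.*

*Proof.* With $\zeta_f=e^{-i\omega_f}$ and $\rho=((\Lambda+1)/(\Lambda-1))^{1/M}$, we have
$$G(z)=(\Lambda-1)\prod_{f\text{ odd}}(\rho-z/\zeta_f).$$
Define $g_s$ by replacing the factor $\rho-z/\zeta_f$ by $1-\rho z/\zeta_f$ whenever $s(f)=-1$. This reflects the corresponding zero and preserves the modulus on the unit circle. Since $M$ is even, no zero is real. Statement (i) follows, where we use $\prod_{f\text{ odd}}(-\zeta_f)=1$ for the reversal.

In the variable $\zeta=z/\zeta_f$, the quotient of the new and the old factor is $(1-\rho\zeta)/(\rho-\zeta)$. It is unimodular on the circle and equals $-1$ at $\zeta=1$. At every other $P$-th root of unity we have $|\rho-\zeta|\ge|1-\zeta|\ge2/M$, so its distance from $1$ is
$$\frac{(\rho-1)|1+\zeta|}{|\rho-\zeta|}\le M(\rho-1)\le\rho^M-1\le\frac4\Lambda.$$
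Multiplying at most $M$ such quotients gives (ii).

Consequently $|\hat w_s(\omega_f)|\le8M$ for even $f$, while $|\hat w_s(\omega_f)|=2$ for odd $f$. The discrete Parseval identity yields $\|w_s\|\le8M$, and (iii) follows from $\sqrt{M+1}\le M$. ∎

## 4 Prescribed non-negative ambiguities

We multiply $G$ by a polynomial whose zeros all lie on the unit circle. This creates no new ambiguities, but it turns non-negativity into linear inequalities for $s$. Placing Boolean constraints in a few entries and masking all other entries is an idea used for matrix roots in [BC16].

**Theorem 4.1.** *From a Boolean circuit one can compute in polynomial time an integer signal $x$ with polynomially bounded components such that the non-negative solutions of $|\hat y|=|\hat x|$, up to trivial ambiguities, correspond bijectively to the accepted inputs. These solutions are positive, and the input can be read from any approximation of the solution with componentwise error at most $1$. If an accepted input is supplied, $x$ itself can be made positive.*

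*Proof.* We may assume that the circuit consists of NAND gates and has the wires $1,\dots,m-1$. Put $M=2m$. A sign pattern is then a free choice of the signs $s_j=s(2j+1)$ for $0\le j<m$. We call wire $j$ true if $s_j=s_0$, and we consider the following linear forms $\ell(s)=\sum_j\ell_js_j$:

- $s_a+s_b+2s_c-s_0$ for each gate with inputs $a,b$ and output $c$;
- $2s_c-s_0$ for the output wire $c$;
- $s_j$ for each $j$.

Their values are odd, and $\sum_j|\ell_j|\le5$. All of them have modulus $1$ exactly when $s$ describes an accepting computation.

For each form we define a *window* $h_\ell[0],\dots,h_\ell[M]$ from the numbers $\sum_j\ell_j\cos(k\omega_{2j+1})$. For $k=0$ and $k=M$ these are integers, and we add $2/\Lambda$. We round the others to multiples of $1/\Lambda$ with error at most $1/\Lambda$. By Lemma 3.1(ii) and (iii),
$$\Big|\sum_{k=0}^M h_\ell[k]\,g_s[k]-\big(4+2\ell(s)\big)\Big|\le\frac{40M+16M^2}{\Lambda}.\tag{1}$$
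Since $\cos((M-k)\omega_{2j+1})=-\cos(k\omega_{2j+1})$, the reversed window satisfies (1) with $-\ell$ in place of $\ell$.

Now form a sequence that starts with one entry $B$ and then lists all windows, with $M$ entries equal to $7$ before, between and after them. Append its mirror image. The result is the coefficient sequence of a palindromic polynomial $H$, whose degree $L$ does not depend on $B$ or $\Lambda$. We choose
$$B=7L,\qquad\Lambda=100LM^2,\qquad x=\Lambda\,H*G.$$

All inner coefficients of $H$ have modulus at most $7$. Hence the real function $e^{iL\omega/2}\hat H(\omega)$ has the sign $(-1)^j$ at $\omega=2\pi j/L$, and all $L$ zeros of $H$ lie on the unit circle. By Proposition 2.1 and Lemma 3.1(i), the real solutions are the shifts of $\pm\Lambda H*g_s$.

Let $0\le k\le L+M$, and suppose that $k-M$ and $k$ are not the two ends of a window. If one of these positions lies in a window, its entry is at least $-6$ and the other entry is $7$. Otherwise both entries are non-negative, and one of them is at least $7$. In both cases,
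$$(H*g_s)[k]\ge\Lambda\big(H[k]+H[k-M]\big)-8M^2B\ge\Lambda-56LM^2>0.$$
By (1), the remaining components lie within $1/2$ of the numbers $4\pm2\ell(s)$, and both signs occur for each $\ell$. Thus $H*g_s$ is positive if $s$ describes an accepting computation, and it has components of both signs otherwise.

Reflection negates all $s_j$, which does not change the computation. This gives the bijection. The windows of the forms $s_j$ reveal the signs. Finally, if an accepting pattern $s^*$ is known, we replace every coefficient $\ell_j$ by $\ell_js_j^*$. Then $s\equiv1$ is accepting, and $x$ is positive. ∎

**Corollary 4.2.** *For positive integer signals written in unary, it is coNP-hard to decide whether intensity and non-negativity determine the signal up to trivial ambiguities, and it is #P-hard to count the non-trivially different non-negative solutions. Unless NP = RP, no polynomial-time algorithm recovers a non-negative signal from its integer autocorrelation with componentwise error at most $1$, even if uniqueness is promised.*

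*Proof.* Add an input bit to a given circuit. If the bit is $1$, run the circuit; if it is $0$, accept only the zero input. This adds exactly one accepted input, which is known, so Theorem 4.1 gives the first two claims. An algorithm as in the last claim would solve all uniquely satisfiable formulas, which implies NP = RP [VV86]. ∎

## 5 Encoding a formula in a Fourier intensity

All real solutions in Theorem 4.1 are almost non-negative up to sign, so that construction says nothing about a fixed accuracy. We now build one in which a fixed fraction of the energy tests the constraints.

A *formula* is from now on a conjunction of clauses, each a disjunction of three literals with distinct variables, in which every variable occurs exactly five times. We use the PCP theorem [ALM+98] in the form of [Fei98, Proposition 2.1.2].

**Theorem 5.1.** *There is a $\delta_0>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least the fraction $\delta_0$ of the clauses.*

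Fix an integer $D\ge1000$. It will be a large absolute constant, and "polynomial" refers to fixed $D$.

**The graph.** For each variable $i$ we introduce three vertices $(i,1),(i,2),(i,3)$, called *gauges*. Each gauge $v$ is joined to an *anchor* $v^*$ of its own. Each clause $C$ is a further vertex, joined to the nine gauges of its variables. Let $n$ be the number of vertices, so that there are $5n/23$ clauses. For an edge $e$ between a gauge $v$ and a clause $C$, put $\lambda_e=-1$ if $v=(i,1)$ and $i$ is negated in $C$. Put $\lambda_e=1$ otherwise.

**The frequencies.** We choose the following positive integers, called *generators*: a *tag* $\eta_v$ for each vertex, a *carrier* $\gamma_e$ for each edge, and $\theta_{(i,1)},\theta_{(i,2)}$ for each variable. We set $\theta_{(i,3)}=-\theta_{(i,1)}-\theta_{(i,2)}$. The $\theta_{(i,1)}$ shall be odd and all other generators even. Moreover, we require:

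> **(F)** No non-trivial integer combination of at most $100$ generators with coefficients of modulus at most $10D$ vanishes modulo $P=2M$.

To achieve this, choose the generators one after another so that no such combination vanishes in $\mathbb Z$. Each step excludes only polynomially many values. Then let $M$ be $2000D$ times the largest generator.

**The patterns.** We write $\langle f\rangle$ for the angle $\omega_f\tau$, regarded as a function of $\tau\in\mathbb Z_P$. The mean over $\tau$ is denoted by $\operatorname{av}$, and $\tilde p(f)=\operatorname{av}(p\,e^{-i\langle f\rangle})$. Let
$$K_D(a)=\sum_{|k|<D}\big(1-\tfrac{|k|}D\big)e^{ika}\ge0$$
be the Fejér kernel, and put $\alpha=\arccos\frac1{15}$.

An assignment $\sigma$ has values $\sigma_i=\pm1$, where $1$ means true. Put $\sigma_{(i,1)}=\sigma_i$ and $\sigma_{(i,2)}=\sigma_{(i,3)}=1$. The *pattern* of a vertex $v$ is
$$p_v^\sigma=K_D(\langle\eta_v\rangle)\;\prod_{e\ni v}K_D(\langle\gamma_e\rangle)\cdot q_v^\sigma,$$
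where $q^\sigma_v=1$ for an anchor and
$$q_v^\sigma=\sum_{|k|<D}\big(1-\tfrac{|k|}D\big)\,\sigma_v^k\cos(k\alpha)\,e^{ik\langle\theta_v\rangle}\qquad\text{for a gauge }v,$$
$$q_C^\sigma=1+\tfrac2{15}\big(1-\tfrac1D\big)\sum_{e=vC}\lambda_e\sigma_v\cos\langle\theta_v\rangle\qquad\text{for a clause }C.$$

The function $q_v^\sigma$ of a gauge is the mean of two translates of $K_D$, so it is non-negative. In a clause, the three terms of a true literal contribute at least $-3/2$ to the sum, because $\cos a+\cos b+\cos(a+b)\ge-3/2$. Those of a false literal contribute at least $-3$. Since $\frac2{15}(\frac32+3+3)=1$, *all patterns are non-negative if $\sigma$ satisfies the formula.* Truth values are thus stored in triplet phases, the invariants of crystallographic direct methods [KH50].

Expanding a pattern produces frequencies of the form
$$k\eta_v+\sum_{e\ni v}k_e\gamma_e+k'\theta_{v'}.$$
Let $F\subset\mathbb Z_P$ be the set of all frequencies that occur in these expansions. By (F), formally different frequencies are different in $\mathbb Z_P$. Hence $\tilde p^\sigma_v(0)=1$ and $|\tilde p_v^\sigma(f)|\le1$. We also have $|p_v^\sigma|\le3D^{10}$.

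Put $s_\sigma(f)=\sigma_i$ if $f\in F$ has the above form with $k'$ odd and $v'=(i,1)$, and put $s_\sigma(f)=1$ otherwise. By the choice of parities, $s_\sigma$ is a sign pattern. Omitting the superscript for $\sigma\equiv1$, we have
$$\tilde p_v^\sigma(f)=s_\sigma(f)\,\tilde p_v(f)\qquad\text{for all }v\text{ and }f.\tag{2}$$

**The signal.** Put
$$\Lambda=100DM^2,\qquad R=\Lambda^4,\qquad T=16nR,\qquad N=TP.$$
Note that $R>D^{12}$. We divide $\{0,\dots,N-1\}$ into $T$ *blocks* of length $P$. We assign distinct multiples $t_v$ of $R$ to the vertices, such that $t_v\in[0,nR)$ for gauges, $t_C\in[10nR,11nR)$ for clauses, and $t_{v^*}=t_v+15nR$ for anchors.

Let $W(t)=\sqrt{2/R}\,\sin(\pi(t+1)/R)$ for $0\le t\le R-2$, and $W(t)=0$ otherwise. Then $\|W\|=1$ and $|W(t)-W(t-1)|\le5R^{-3/2}$. We define
$$X^\sigma[tP+\tau]=\sum_vW(t-t_v)\,p_v^\sigma(\tau)\qquad(0\le\tau<P).$$
The intensity of $X^\sigma$ still depends slightly on $\sigma$. The polynomials of Section 3 remove this dependence.

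**Lemma 5.2.** *There are signals $x^\sigma$ supported in $\{0,\dots,N-1\}$ that all have the same Fourier intensity and satisfy*
$$0<x^\sigma[k]-X^\sigma[k]\le\frac3{D\sqrt R}\qquad(0\le k<N).$$
*The signal $x$ belonging to $\sigma\equiv1$ is computable in polynomial time, and $DR\,x$ has polynomially bounded integer components.*

*Proof.* Put $\kappa=1/(D\sqrt R)$ and $g=g_{s_\sigma}$. The real $P$-periodic functions
$$p_v^\flat=\sum_f\tilde p_v(f)\,\hat G(\omega_f)^{-1}e^{i\langle f\rangle}$$
satisfy $|p_v^\flat|\le M$. By (2) and Lemma 3.1(ii), we have $|g*p_v^\flat-p_v^\sigma|\le8M^2/\Lambda$.

Let $x^\flat[tP+\tau]$ be $\sum_vW(t-t_v)p_v^\flat(\tau)$, rounded to a multiple of $\kappa/\Lambda^2=1/(DR)$ with error at most $\kappa/\Lambda^2$. We keep the value $0$ outside $\{0,\dots,N-P-1\}$. A component of $g*x^\flat$ in block $t$ involves only the blocks $t$ and $t-1$, and $\sum_k|g[k]|\le3\Lambda$. Therefore
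$$|g*x^\flat-X^\sigma|\le\sqrt{\frac2R}\,\frac{8M^2}\Lambda+\frac{15\Lambda M}{R^{3/2}}+\frac{3\kappa}\Lambda\le\frac\kappa4.$$

Now set
$$x^\sigma=g*\Big(x^\flat+\frac\kappa\Lambda\,\mathbf 1_{\{0,\dots,N-M-1\}}\Big).$$
By Lemma 3.1(iii), the added term contributes between $\kappa/2$ and $5\kappa/2$ to each of the components $0,\dots,N-1$. Since neither the signal in parentheses nor $|\hat g|$ depends on $\sigma$, the assertions follow. ∎

In particular, $|\hat x|$ is the exact intensity of a positive signal whenever the formula is satisfiable.

## 6 Decoding approximate non-negative solutions

We now prove a robust converse. With a view to higher dimensions, we allow a finite family $y=(y_j)$ of non-negative signals supported in $\{0,\dots,N-1\}$, and we write $|\hat y|=(\sum_j|\hat y_j|^2)^{1/2}$. Throughout this section we assume
$$\big\|\,|\hat y|-|\hat x|\,\big\|\le D^{-11}\|x\|.\tag{3}$$

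We suppress the index $j$. A block $t$ is then really a pair $(t,j)$, sums over blocks include the sum over $j$, and shifts and Fourier transforms act on $t$ only. The modulus of such a transform is the Euclidean norm over $j$.

The symbol $o(n)$ denotes a quantity bounded in modulus by $n$ times a function *of $D$ alone* that tends to zero as $D\to\infty$. For two indexed families of numbers or vectors, we write
$$A_\mu\approx B_\mu\qquad\text{if}\qquad\sum_\mu\|A_\mu-B_\mu\|^2=o(n).$$
If in addition $\sum_\mu\|B_\mu\|^2=O(n)$, the Cauchy–Schwarz inequality gives $\sum_\mu\big|\|A_\mu\|^2-\|B_\mu\|^2\big|=o(n)$. Since all degrees are at most nine, a relation indexed by vertices can also be used as one indexed by the incident edges.

Let $u_t(\tau)=y[tP+\tau]\ge0$ be the $t$-th block, and put $Y_f(t)=\tilde u_t(f)$. The corresponding sequences for $X$ are
$$X_f(t)=\sum_vW(t-t_v)\,\tilde p_v(f).$$

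**Lemma 6.1.** *As families indexed by $f\in\mathbb Z_P$, we have $|\hat Y_f|\approx|\hat X_f|$, and hence $\|Y_f\|\approx\|X_f\|$.*

*Proof.* We have $\|x-X\|^2\le144\,nP/D^2$ and $\|X\|^2\le9D^{20}nP$. By (3), the number $\Delta=\||\hat y|-|\hat X|\|$ therefore satisfies $\Delta^2/P=o(n)$.

Put $\nabla y=y-y[\cdot-P]$. Then $\|\nabla X\|^2/P\le225\,nD^{20}/R^2=o(n)$. The norm $\|\nabla y\|=\|(1-e^{-iP\omega})|\hat y|\|$ depends only on the intensity, so $\|\nabla y\|\le\|\nabla X\|+2\Delta$.

For $|\xi|\le\pi$ let $U(\xi,\tau)=\sum_tu_t(\tau)e^{-i\xi t}$. Then
$$\hat Y_f(\xi)=\operatorname{av}\big(Ue^{-i\langle f\rangle}\big),\qquad P^{-1}\hat y(\omega_f+\xi/P)=\operatorname{av}\big(Ue^{-i\xi\tau/P}e^{-i\langle f\rangle}\big).$$
Since $|1-e^{-i\xi\tau/P}|\le|1-e^{-i\xi}|$ for $0\le\tau<P$, Parseval's identity gives
$$\sum_f\big\|\hat Y_f-P^{-1}\hat y(\omega_f+\cdot/P)\big\|^2\le\|\nabla y\|^2/P=o(n).$$
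The same holds for $X$. Finally, $\sum_f\|P^{-1}(|\hat y|-|\hat X|)(\omega_f+\cdot/P)\|^2=\Delta^2/P$. ∎

We put
$$c=Y_0,\qquad r=\Big(\sum_{f\notin F}|Y_f|^2\Big)^{1/2},\qquad m=\max_v|Y_{2\eta_v}|.$$
Non-negativity implies $|Y_f|\le c$. Lemma 6.1 gives $\|c\|^2=n+o(n)$ and $\|r\|^2=o(n)$. We assign each block to one vertex at which the maximum $m(t)$ is attained, and we denote by $S_v$ the set of blocks assigned to $v$. The next lemma shows that these blocks carry, in total, the spectrum of $p_v$.

**Lemma 6.2.** *For each vertex $v$, let $f_v$ be an integer combination of at most ten generators, none of them a tag, with coefficients of modulus at most $100$. Then*
$$\|\mathbf 1_{S_v}Y_{f_v}\|\approx|\tilde p_v(f_v)|.$$

*Proof.* If a function $Z$ on $\mathbb Z_P$ has no frequency in $F$ and $\operatorname{av}|Z|^2\le1$, then
$$|\operatorname{av}(u_tZ)|\le r(t).\tag{4}$$
We apply this to frequencies that involve the tags of two different vertices. They lie outside $F$ by (F).

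Fix a block $u=u_t$. Choose $Z=\sum_vz_v\cos(\langle\eta_v\rangle+\varphi_v)$ with $\sum_vz_v^2=1$ such that $\operatorname{av}(uZ)^2=\sum_v|Y_{\eta_v}|^2$. The diagonal terms of $Z^2$ contribute at most $(c+m)/2$ to $\operatorname{av}(uZ^2)$. The mixed terms have the distinct frequencies $\pm\eta_v\pm\eta_{v'}$, and their sum has mean square $\sum_{v<v'}z_v^2z_{v'}^2\le1$. The Cauchy–Schwarz inequality with the weight $u\ge0$ and (4) yield
$$\sum_v|Y_{\eta_v}|^2\le c\,\operatorname{av}(uZ^2)\le c\,\Big(\frac{c+m}2+r\Big).$$
By Lemma 6.1, the left-hand side sums over $t$ to $n+o(n)$. Hence
$$\sum_tc\,(c-m)=o(n).\tag{5}$$

Put $f_v'=f_v+2\eta_v$, and let $t\in S_{v'}$. Let $\chi$ be a unimodular multiple of $e^{-i\langle2\eta_{v'}\rangle}$ with $\operatorname{av}(u\chi)=m$. Then $\operatorname{av}(u|1-\chi|^2)=2(c-m)$, and thus
$$\big(|Y_{f'_{v'}}|-|Y_{f_{v'}}|\big)^2\le2c\,(c-m).\tag{6}$$

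For the other vertices, choose $Z=\sum_{v\ne v'}z_ve^{-i\langle f_v'\rangle}$ with $\sum|z_v|^2=1$ and $\operatorname{av}(uZ)=(\sum_{v\ne v'}|Y_{f_v'}|^2)^{1/2}$. By (F), the sums $f'_v+2\eta_{v'}$ are distinct and lie outside $F$, and so do the non-trivial differences of the $f'_v$. Thus (4) applies to $Z\chi$ and to $|Z|^2-1$. Writing $Z=Z\chi+Z(1-\chi)$, we obtain
$$\Big(\sum_{v\ne v'}|Y_{f_v'}|^2\Big)^{1/2}\le r+\sqrt{2(c+r)(c-m)}.\tag{7}$$

We sum (6) and the square of (7) over $t$ and use (5). This gives $|Y_{f_v'}|\approx\mathbf 1_{S_v}|Y_{f_v}|$. Only the pattern $p_v$ contains the tag $\eta_v$, so $\|X_{f_v'}\|=(1-2/D)|\tilde p_v(f_v)|$. Lemma 6.1 completes the proof. ∎

Put $a_v=\mathbf 1_{S_v}c$. The case $f_v=0$ of the lemma gives $\|a_v\|\approx1$.

Next we compare the blocks of adjacent vertices. Since $y$ may mix shifted and reflected copies of many solutions, we introduce the *positions* $\iota=(\pm,l)$ with $|l|<nR$, again including the index $j$. For a function $Z$ on the blocks, extended by zero, and a gauge or clause $v$, put
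$$Z^v(+,l)=Z(t_v+l),\qquad Z^v(-,l)=Z(T-1-t_v-l).$$
Different positions give different blocks, so $\|Z^v\|\le\|Z\|$. We abbreviate $A_v=(a_v)^v$.

**Lemma 6.3.** *As families indexed by the edges $e=vC$ between gauges and clauses,*
$$Y^C_{\gamma_e}\approx Y^v_{\gamma_e},\qquad Y^C_{\gamma_e+\theta_v}\approx\lambda_eY^v_{\gamma_e+\theta_v},\qquad|Y^C_{\gamma_e}|\approx A_C\approx A_v,\qquad\|A_C\|\approx1.$$

*Proof.* First let $e=vv'$ run through all edges. Lemma 6.2, applied at most nine times, gives $\|\mathbf 1_{S_v}Y_{\gamma_e}\|\approx1$ at both ends. Since $\|Y_{\gamma_e}\|\approx\sqrt2$, the energies of the $Y_{\gamma_e}$ outside $S_v\cup S_{v'}$ sum to $o(n)$. Moreover, $|Y_{\gamma_e}|\le c$ implies
$$\|\mathbf 1_{S_v}(c-|Y_{\gamma_e}|)\|^2\le\|a_v\|^2-\|\mathbf 1_{S_v}Y_{\gamma_e}\|^2.$$
Therefore
$$|Y_{\gamma_e}|\approx a_v+a_{v'}.\tag{8}$$

The length of $y$ enters through the identity behind the simplest Boas–Kac inequality [BK45]. If $Z$ is supported in $[0,T)$, if $T/2\le d<T$, and if $\lambda=\pm1$, then
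$$Q(Z):=\int_{-\pi}^\pi(1-2\lambda\cos d\xi)\,|\hat Z(\xi)|^2\,\frac{d\xi}{2\pi}=\sum_{t=T-2d}^{T-d-1}|Z(t+d)-\lambda Z(t)|^2.\tag{9}$$
The form $Q$ is invariant under $t\mapsto T-1-t$.

Let $v$ be the gauge of $e$, and put $d=t_{v'}-t_v$. We take $(f,\lambda)=(\gamma_e,1)$ and, if $v'$ is a clause, also $(f,\lambda)=(\gamma_e+\theta_v,\lambda_e)$. In these cases, $X_f$ equals $W(\cdot-t_v)+\lambda W(\cdot-t_{v'})$ times $1-1/D$ or $(1-1/D)^2$, respectively. Hence $Q(X_f)=0$. The weight in (9) has modulus at most $3$, so Lemma 6.1 yields
$$\sum_eQ(Y_f)=o(n).$$

For a clause edge we have $9nR<d<11nR$, so every $t_v+l$ lies in the range of summation in (9). Together with the reflection invariance, this proves the first two relations.

For an anchor edge we have $d=15nR$, and the terms with $t<0$ in (9) add up to the energy of $Z$ on $[nR,15nR)$. By (8), the restrictions of the $a_v$ to this interval are $\approx0$ for the gauges $v$. The positions of a gauge cover all other blocks, while those of a clause lie inside the interval. Hence $\|A_v\|\approx1$ and $(a_v)^C\approx0$. For clause edges, (8) now gives
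$$A_C\approx|Y^C_{\gamma_e}|\approx|Y^v_{\gamma_e}|\approx A_v+(a_C)^v.$$
The last two summands have disjoint supports. Since $\|A_C\|\le\|a_C\|\approx1\approx\|A_v\|$, comparing squared norms gives $(a_C)^v\approx0$. The remaining relations follow. ∎

Every position $\iota$ defines an assignment $\sigma^\iota$. We put $\sigma_i^\iota=1$ if
$$\operatorname{Re}\prod_{v\in\{(i,1),(i,2),(i,3)\}}Y^v_{\theta_v}(\iota)>0,$$
and $\sigma_i^\iota=-1$ otherwise.

**Lemma 6.4.** *The sum of $A_C(\iota)^2$ over all pairs $(C,\iota)$ for which $\sigma^\iota$ violates $C$ is $o(n)$.*

*Proof.* Choose $(C,\iota)$ at random with probability proportional to $A_C(\iota)^2$. The total weight is $5n/23+o(n)$. In this proof, arrows denote convergence in probability as $D\to\infty$, uniformly in the formula and in $y$. By Markov's inequality, $B_e\approx0$ implies $B_e(\iota)/A_C(\iota)\to0$ for the nine edges $e=vC$ at $C$.

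In particular, $A_v(\iota)/A_C(\iota)\to1$. With probability tending to one, the blocks of $C$ and of its gauges $v$ at position $\iota$ are therefore non-zero and lie in $S_C$ and $S_v$. We normalize them to probability measures on $\mathbb Z_P$, with Fourier coefficients
$$\nu_C(f)=Y_f^C(\iota)/A_C(\iota),\qquad\nu_v(f)=Y_f^v(\iota)/A_v(\iota),$$
and we put $b_v=\lambda_e\nu_v(\theta_v)$.

*The carriers transmit $b_v$ to the clause.* By Lemma 6.3,
$$|\nu_C(\gamma_e)|\to1,\qquad\nu_C(\gamma_e)-\nu_v(\gamma_e)\to0,\qquad\nu_C(\gamma_e+\theta_v)-\lambda_e\nu_v(\gamma_e+\theta_v)\to0.$$
The coefficients of any probability measure satisfy the covariance bound $|\nu(f+f')-\nu(f)\nu(f')|^2\le1-|\nu(f)|^2$. Applying it with $f=\gamma_e$ and $f'=\theta_v$ at both ends of $e$, we obtain
$$\nu_C(\theta_v)-b_v\to0.\tag{10}$$

*The gauges keep $|b_v|$ large.* For a probability measure $\mu$ on the circle, let
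$$\Phi(\mu)=\iint\big(1-\cos(a-a')\big)\big(\cos(a-a')-\cos2\alpha\big)^2\,d\mu(a)\,d\mu(a')=\sum_{|k|\le3}\phi_k|\hat\mu(k)|^2,$$
where the $\phi_k$ are absolute constants. This functional is non-negative. It vanishes on the uniform measure on $\{\pm\alpha\}$, so $\sum_k\phi_k\cos^2(k\alpha)=0$.

If $\Phi(\mu)=0$, any two points of the support differ by $\pm2\alpha$. Three such points cannot exist, since $\cos2\alpha\notin\{1,-\frac12\}$. Thus $\mu$ lives on at most two points at distance $2\alpha$, and $|\hat\mu(1)|\ge\cos\alpha=\frac1{15}$. By weak compactness, $\Phi(\mu)\to0$ implies $\liminf|\hat\mu(1)|\ge\frac1{15}$.

For a gauge $v$ and a non-zero block $t\in S_v$, let $\mu_t$ be the distribution of $\langle\theta_v\rangle$ under the normalized block. Summing over the gauges and using Lemma 6.2, we find
$$\sum_v\sum_{t\in S_v}c(t)^2\,\Phi(\mu_t)=\sum_v\sum_{|k|\le3}\phi_k\|\mathbf 1_{S_v}Y_{k\theta_v}\|^2=o(n).$$
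By Markov's inequality, $\Phi\to0$ for the nine gauges of $C$ at position $\iota$. Hence
$$\max\big\{\tfrac1{15}-|b_v|,\,0\big\}\to0.\tag{11}$$

*A violated clause contradicts non-negativity.* Consider the frequencies
$$f=\sum_{i\in C}\big(k_i\theta_{(i,1)}+k_i'\theta_{(i,2)}\big),\qquad|k_i|,|k_i'|<100.$$
Their number is fixed, and $\tilde p_C(f)=0$ unless $f$ is $0$ or one of the $\pm\theta_v$. By Lemma 6.2, $\nu_C(f)\to0$ for all other $f$.

Suppose that $\sigma^\iota$ violates $C$. Then $\operatorname{Re}(b_{(i,1)}b_{(i,2)}b_{(i,3)})\le0$ for its three variables $i$. Let $\psi_i\in[-\frac\pi2,\frac\pi2]$ be the argument of $-b_{(i,1)}b_{(i,2)}b_{(i,3)}$. We can choose angles with $\varphi_{(i,1)}+\varphi_{(i,2)}+\varphi_{(i,3)}=0$ such that the three numbers $-b_ve^{i\varphi_v}$ belonging to $i$ all have the argument $\psi_i/3$. Then $\operatorname{Re}(b_ve^{i\varphi_v})\le-\frac{\sqrt3}2|b_v|$.

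We integrate the non-negative function
$$\prod_{i\in C}K_{100}\big(\varphi_{(i,1)}-\langle\theta_{(i,1)}\rangle\big)\,K_{100}\big(\varphi_{(i,2)}-\langle\theta_{(i,2)}\rangle\big)$$
against the normalized block of $C$. Its coefficients at $\pm\theta_v$ have modulus $0.99$ or $0.99^2$. By (10) and (11), up to an error that tends to zero in probability, the integral is at most
$$1-9\cdot2\cdot0.98\cdot\frac{\sqrt3}2\cdot\frac1{15}<-0.01.$$
Since the integral is non-negative, the probability that $\sigma^\iota$ violates $C$ tends to zero. ∎

Different clauses may prefer different positions. We reconcile them by correlated sampling [KT02, Hol09].

**Proposition 6.5.** *Under assumption (3), some assignment violates only $o(n)$ clauses.*

*Proof.* Put $\pi_C=A_C^2$ and $\pi_i=A_{(i,1)}^2$. By Lemma 6.3,
$$\sum_C\sum_{i\in C}\|\pi_i-\pi_C\|_1=o(n),$$
and $\|\pi_C\|_1\ge\frac12$ for all but $o(n)$ clauses.

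Draw independent uniform points $(\iota,h)$, where $\iota$ is a position and $h$ ranges from $0$ to the maximum of all these weights. Each variable $i$ takes the value $\sigma_i^\iota$ given by the first point with $h<\pi_i(\iota)$. If $\pi_i\equiv0$, its value is arbitrary.

For a clause $C$, consider the first point below the maximum of $\pi_C$ and the three $\pi_i$ with $i\in C$. It is uniformly distributed on a region of measure at least $\|\pi_C\|_1$. If it also lies below the minimum of these four functions, all three variables use its position. Hence $C$ is violated with probability at most
$$\frac1{\|\pi_C\|_1}\Big(\sum_{i\in C}\|\pi_i-\pi_C\|_1+\sum_{\iota:\ \sigma^\iota\text{ violates }C}\pi_C(\iota)\Big).$$
By Lemma 6.4, the expected number of violated clauses is $o(n)$. ∎

## 7 Hardness under non-negativity constraints

We can now prove the main result.

**Theorem 7.1.** *There is an absolute constant $\varepsilon>0$ with the following property. Given an integer signal $x$ supported in $\{0,\dots,N-1\}$ and written in unary, it is NP-hard to distinguish between these two cases:*

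(a) *A positive signal with support $\{0,\dots,N-1\}$ has exactly the Fourier intensity $|\hat x|$.*

(b) *Every non-negative signal $y$ supported in $\{0,\dots,N-1\}$, and even every finite family of such signals, satisfies $\||\hat y|-|\hat x|\|>\varepsilon\|x\|$.*

*Consequently, unless P = NP, no polynomial-time algorithm computes from the exact autocorrelation of a positive signal of length $N$ a non-negative signal of length at most $N$ with relative error at most $\varepsilon/2$.*

*Proof.* Fix $D$ so large that the bound in Proposition 6.5 is smaller than $5\delta_0n/23$, and put $\varepsilon=D^{-11}$. Map a formula to the integer signal $DR\,x$ of Lemma 5.2.

If $\sigma$ satisfies the formula, then $X^\sigma\ge0$. So $x^\sigma$ is positive, and (a) holds. If every assignment violates at least the fraction $\delta_0$ of the clauses, Proposition 6.5 excludes (3), and (b) holds. Theorem 5.1 gives the first assertion.

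An algorithm as in the second assertion would distinguish the two cases. We run it within its time bound and test whether its output is admissible. We then estimate the relative error to within $\varepsilon/8$ by a Riemann sum, for which polynomially many nodes suffice by Bernstein's inequality. ∎

The theorem carries over to sampled data and to images.

**Corollary 7.2.**

(i) *With $\varepsilon^2/9$ in place of $\varepsilon$, Theorem 7.1 holds if the error is measured by the root mean square over $L\ge3N$ equispaced frequencies.*

(ii) *For every fixed $d\ge1$, Theorem 7.1 holds for arrays supported in $\{0,\dots,N-1\}^d$.*

*Proof.* (i) The trigonometric polynomial $p=|\hat y|^2-|\hat x|^2$ has degree less than $N$. It is reproduced from its $L$ samples by the de la Vallée Poussin kernel $2K_{2N}-K_N$, whose $L^1$ norm is at most $3$. Hence $\|p\|_1$ is at most three times the mean of $|p|$ over the samples. If the sampled relative error is $\varepsilon'\le\varepsilon^2/9$, then
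$$\big\|\,|\hat y|-|\hat x|\,\big\|^2\le\|p\|_1\le3\varepsilon'(2+\varepsilon')\|x\|^2\le\varepsilon^2\|x\|^2,$$
which is impossible in case (b).

(ii) Use the array $x\otimes\mathbf 1\otimes\dots\otimes\mathbf 1$, where $\mathbf 1$ is the indicator of $\{0,\dots,N-1\}$. Case (a) is preserved. Suppose that a non-negative array has relative error at most $\varepsilon$. Take the $L^2$ norm in the last $d-1$ frequency variables and apply the reverse triangle inequality. The lines of the array in the first direction, divided by $N^{(d-1)/2}$, then form a family that contradicts (b). ∎

**Remark 7.3.** By Remark 2.2, the constant $\varepsilon$ must be smaller than $1/\sqrt2$. The value given by our proof is very small, and we have not tried to estimate it. All our results concern the worst case, so they do not exclude efficient recovery for typical or specially structured signals.
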